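# FUNDAMENTALLY NONEXPANSIVE MAPPINGS IN REFLEXIVE AND SUPERREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We construct a fundamentally nonexpansive self-mapping of a nonempty bounded closed convex subset of a separable reflexive Banach space which has no fixed point. Thus the recent fixed point theorem for nonexpansive mappings in reflexive spaces does not extend to this class. In the positive direction, we prove that fundamentally nonexpansive self-mappings have approximate fixed points on nonempty bounded convex subsets of any normed space. They have fixed points on nonempty weakly compact convex subsets of any superreflexive space and, more generally, of any Banach space of Szlenk index at most $\omega$.

**KEYWORDS:** Fundamentally nonexpansive mapping; Fixed point; Reflexive space; Best coapproximation; CAT(1) space; Szlenk index.

**AMS Subject Classification:** 47H09; 47H10; 46B10; 41A65.

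## 1. INTRODUCTION

A self-mapping $T$ of a metric space $(K,d)$ is *fundamentally nonexpansive* if $d(T^2x,Ty)\le d(Tx,y)$ for all $x,y\in K$. In a normed space this reads

$$\|Tu-Ty\|\le\|u-y\|\qquad\text{for all } u\in T(K),\ y\in K. \tag{1.1}$$

So the nonexpansive inequality is required only when one of the two points lies in the range of $T$.

In 2013, Salahifard et al. [1] introduced these mappings and obtained fixed point theorems in CAT(0) spaces. In 2016, Nanjaras [2] treated complete CAT($k$) spaces, $k>0$, of diameter less than $\pi/(2\sqrt k)$, by means of the Mann iteration. In Banach spaces, a mapping satisfying (1.1) is orbitally nonexpansive in the sense of Llorens-Fuster [3]. It therefore has a fixed point when $K$ is weakly compact, convex and has normal structure. For the related condition (C) of Suzuki, Betiuk-Pilarska and Wiśnicki [4] obtained fixed points in uniformly nonsquare spaces.

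For nonexpansive mappings, such geometric hypotheses are no longer needed. In 2026, OpenAI [5] proved that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive space has a fixed point. Barroso [6] then proved the same for weakly compact convex subsets of spaces isomorphic to subspaces of $c_0$. This suggests the following question.

*Does reflexivity still produce a fixed point when nonexpansiveness is weakened to (1.1)?*

In this paper, we show that the answer is negative (Theorem 3.4), and that it becomes positive under superreflexivity (Theorem 4.3). The positive theorem holds for weakly compact convex sets in every space of Szlenk index at most $\omega$, so it also extends the main theorem of [6] to the mappings (1.1). It rests on an iteration which yields approximate fixed points on every bounded convex set (Theorem 4.2). The Mann iteration can fail to do so (Example 4.1).

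The counterexample joins the setting of [2] with best coapproximation, studied by Narang and Gupta [7] in the same issue. On the positive part of the Hilbert sphere, a CAT(1) space of the borderline diameter $\pi/2$, the shift is an isometry without fixed points (see [8]). We embed a shift-invariant piece of this space isometrically in a reflexive space, in such a way that every point of its closed convex hull has a best coapproximation in it. Our mapping is a best coapproximation followed by the shift.

## 2. PRELIMINARIES AND NOTATIONS

All spaces are real, and $B_X$ is the closed unit ball of $X$. Let $M\subset K\subset X$. A point $p\in M$ is a *best coapproximation* to $y$ if $\|p-g\|\le\|y-g\|$ for all $g\in M$. The set $M$ is *coproximinal in $K$* if every $y\in K$ has one.

For a weak\* compact set $B\subset X^*$, let $s_\varepsilon(B)$ consist of those $\varphi\in B$ all of whose relative weak\* neighbourhoods in $B$ have norm diameter greater than $\varepsilon$. This set is again weak\* compact. The space $X$ has *Szlenk index at most $\omega$* if for each $\varepsilon>0$ some finite iterate $s_\varepsilon^j(B_{X^*})$ is empty. Superreflexive spaces and spaces isomorphic to subspaces of $c_0$ have this property (see [9]).

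**Lemma 2.1.** ([10, Lemma 1]) *Let $Y$ be a Banach space and let $W\subset B_Y$ be weakly compact and absolutely convex. Then some linear subspace $X$ of $Y$ carries a norm for which it is a reflexive Banach space and $W\subset B_X\subset B_Y$.*

In [10] the inclusion $X\to Y$ is only asserted to be bounded. Taking the maximum of the two norms gives the form above.

We also need an inequality of spherical trigonometry. For $0\le b\le1$ put

$$R(b)=\int_0^\infty\frac{dr}{\cosh r+b},\qquad\text{so that}\quad R(\cos\alpha)=\frac{\alpha}{\sin\alpha},\quad R(1)=1 .$$

**Lemma 2.2.** *Let $z,v_1$ be orthonormal vectors of a Hilbert space, let $0\le\delta\le\pi/2$, and put*

$$q=(\cos\delta)z+(\sin\delta)v_1,\qquad u=(\sin\delta)z-(\cos\delta)v_1 .$$

*Let $y$ be a unit vector with $\langle y,z\rangle\ge0$ and $\langle y,q\rangle\ge0$, and let $\theta=\arccos\langle y,z\rangle$. Then*

$$\theta-\delta+R(\langle y,q\rangle)\langle y,u\rangle\ \ge\ \max\Big\{\frac{\cos\delta+\cos\theta}{3},\ 1-3\sin\theta\Big\}\big(\sin\theta-\langle y,v_1\rangle\big).$$

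*Proof.* Let

$$P(b)=R(b)+bR'(b)=\int_0^\infty\frac{\cosh r\,dr}{(\cosh r+b)^2},\qquad Q(b)=-R'(b)=\int_0^\infty\frac{dr}{(\cosh r+b)^2}.$$

Both functions decrease, and $Q(1)=1/3$, $Q(0)=1$, $P(0)=\pi/2$. Hence $1/3\le Q\le1$ and $Q\le P\le\pi/2$ on $[0,1]$. Moreover $bP+Q=1$, since its integrand is the derivative of $\sinh r/(\cosh r+b)$.

Write $\tau=\cos\delta$, $t=\cos\theta$, $s=\sin\theta$. For $\langle y,v_1\rangle\le\sigma\le s$, put

$$b=\tau t+\sigma\sin\delta,\qquad \Lambda(\sigma)=R(b)(t\sin\delta-\tau\sigma).$$

Here $b$ runs from $\langle y,q\rangle$ to $\cos(\delta-\theta)$, so $b\in[0,1]$. We have $\Lambda(s)=\delta-\theta$ and $\Lambda(\langle y,v_1\rangle)=R(\langle y,q\rangle)\langle y,u\rangle$. Therefore the left side of the assertion is the integral of $-\Lambda'$ over $[\langle y,v_1\rangle,s]$.

Since $(t\sin\delta-\tau\sigma)\sin\delta=t-\tau b$, we get

$$-\Lambda'=\tau P(b)+tQ(b)=1+(\tau-b)P(b)-(1-t)Q(b).$$

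The middle expression is at least $(\tau+t)/3$. The last is at least $1-3s$, because $b-\tau\le s$ and $1-t\le s$. □

## 3. MAIN RESULTS

Let $H=\ell_2(\mathbb Z)$, with norm $|\cdot|$, and put

$$\mathcal C=\{x\in H:\ x_n/2\le x_{n+1}\le2x_n\text{ for all }n\},\qquad G=\{x\in\mathcal C:\ |x|=1\}.$$

The set $\mathcal C$ is a closed convex cone, and $0\le x_n\le2^{|n|}x_0$ for $x\in\mathcal C$. In particular $x_0>0$ unless $x=0$. We fix the point $a\in G$ given by $a_n=\sqrt{3/5}\,2^{-|n|}$, and note that $a_0>3/4$.

Give $G$ the metric $d(x,y)=\arccos\langle x,y\rangle$. It is a closed and geodesically convex subset of the unit sphere, hence a complete CAT(1) space. The bilateral shift $S$ is an isometry of $G$ onto itself without fixed points. Since $S^nx\rightharpoonup0$, the diameter of $G$ is $\pi/2$.

We use the auxiliary Hilbertian norm $|v|_*=\frac12\big(\sum_n16^{-|n|}v_n^2\big)^{1/2}$. It satisfies $|v|_*\le|v|$, and weakly convergent sequences of $H$ converge in it. Moreover,

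$$|y|_*\le y_0\le\langle y,z\rangle/z_0\qquad(y,z\in G). \tag{3.1}$$

We shall embed $G$ by means of smooth substitutes for the distance functions $d(\cdot,z)$. Their smoothness gives reflexivity, and their closeness to $d(\cdot,z)$ gives best coapproximations.

Let $\mathcal F_0$ be the set of orthonormal triples $F=(z,v_1,v_2)$ with $z\in G$. Let $\mathcal T_0$ be the set of orthonormal pairs $(x,\xi)$ with $x\in G$. Their weak closures $\mathcal F\subset H^3$ and $\mathcal T\subset H^2$ are compact and metrizable in the weak topology. For $F=(z,v_1,v_2)\in\mathcal F$ and $(x,\xi)\in\mathcal T$, write

$$\theta=\arccos\langle x,z\rangle\in[0,\pi/2],\qquad V_F=\{\eta_1v_1+\eta_2v_2:\ \eta_1^2+\eta_2^2\le1\}.$$

Bessel's inequality passes to weak limits of orthonormal systems, so

$$|\langle\xi,z\rangle|\le\sin\theta,\qquad|\langle x,v\rangle|\le\sin\theta\quad(v\in V_F). \tag{3.2}$$

If $z\ne0$, put

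$$\varepsilon=10^{-4}z_0,\qquad h(\theta)=\frac{\varepsilon}{\varepsilon\cos\theta+\sin\theta}.$$

Then $0<h\le1$, $h(0)=1$ and $(h\sin\theta)'=h^2$. Define

$$w_F(x)=\max_{v\in V_F}\Big\{\theta-h(\theta)\big(\sin\theta-\langle x,v\rangle\big)-\varepsilon|v-v_1|_*^3\Big\}. \tag{3.3}$$

The expression in braces is strictly concave in $v$, so the maximizing vector $v$ is unique. With this $v$, define

$$\Psi(F;x,\xi)=-\frac{\langle\xi,z\rangle}{\sin\theta}\Big(1-h(\theta)^2+h'(\theta)\langle x,v\rangle\Big)+h(\theta)\langle\xi,v\rangle, \tag{3.4}$$

where the first term is omitted if $\theta=0$. If $z=0$, put $\Psi(F;x,\xi)=0$. Note that $w_F(z)=0$ for $F\in\mathcal F_0$.

**Lemma 3.1.** *The function $\Psi$ is separately continuous on $\mathcal F\times\mathcal T$, and $|\Psi|\le1$. If $F\in\mathcal F_0$ and $\gamma:[0,l]\to G$ is a unit speed geodesic, then*

$$w_F(\gamma(l))-w_F(\gamma(0))=\int_0^l\Psi(F;\gamma(r),\gamma'(r))\,dr. \tag{3.5}$$

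*Proof.* Let $F^i\to F$ in $\mathcal F$ and $(x^i,\xi^i)\to(x,\xi)$ in $\mathcal T$, where one of the two sequences is constant. Then all inner products between a member of $F^i$ and a member of $(x^i,\xi^i)$ converge to the corresponding products for the limits. Hence $\theta^i\to\theta$, and also $\varepsilon^i\to\varepsilon$.

Suppose that $z\neq0$. Regarded as functions of $(\eta_1,\eta_2)$, the expressions maximized in (3.3) converge uniformly on the unit disc. So every cluster point of maximizing coefficients is maximizing in the limit. By uniqueness, the maximizing vectors $v^i$ converge weakly to $v$, and they converge in norm if $F^i$ is constant. In both cases $\langle x^i,v^i\rangle\to\langle x,v\rangle$ and $\langle\xi^i,v^i\rangle\to\langle\xi,v\rangle$. This gives convergence in (3.4) when $\theta>0$. When $\theta=0$, the first term is bounded by $|1-h^2|+|h'|\sin\theta^i$, by (3.2). It therefore tends to $0$, and we have convergence again.

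Suppose that $z=0$. We may discard the indices with $z^i=0$. Along the others, $\theta^i\to\pi/2$ and $\varepsilon^i\to0$. So the values of $h$ and $h'$ in (3.4) tend to $0$, as does $\langle\xi^i,z^i\rangle$. Thus $\Psi(F^i;x^i,\xi^i)\to0$, and separate continuity is proved.

It now suffices to prove $|\Psi|\le1$ on $\mathcal F_0\times\mathcal T_0$. This is clear if $\theta=0$. Otherwise write

$$x=(\cos\theta)z+(\sin\theta)n,\qquad \xi=\alpha\big((\cos\theta)n-(\sin\theta)z\big)+\xi',$$

where $n\perp z$ is a unit vector, $\xi'\perp z,n$, and $\alpha^2+|\xi'|^2=1$. Let $c=\langle n,v\rangle$. The identity $(h\sin\theta)'=h^2$ gives

$$\Psi=\alpha\big(1-h^2(1-c)\big)+h\langle\xi',v-cn\rangle .$$

By the Cauchy–Schwarz inequality,

$$\Psi^2\le\big(1-h^2(1-c)\big)^2+h^2(1-c^2)=1-h^2(1-h^2)(1-c)^2\le1 .$$

Finally, $w_F\circ\gamma$ is a maximum of uniformly Lipschitz functions, so it is Lipschitz. Suppose it is differentiable at $r$ and $\gamma(r)\ne z$. The expression in (3.3), with $v$ frozen at the maximizer for $\gamma(r)$, touches $w_F\circ\gamma$ from below at $r$. The two derivatives therefore agree, and that of the frozen expression is (3.4). This proves (3.5). □

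**Lemma 3.2.** *There are a reflexive Banach space $X$ and a mapping $\Phi:G\to X$ such that*

(i) *$\|\Phi(x)-\Phi(y)\|\le d(x,y)$ for all $x,y\in G$;*

(ii) *$\big\|\int\Phi\,d\mu-\Phi(z)\big\|\ge\int w_F\,d\mu$ for every $F=(z,v_1,v_2)\in\mathcal F_0$ and every finitely supported probability measure $\mu$ on $G$.*

*Proof.* A bounded sequence in $C(\mathcal F)$ that converges pointwise to a continuous function converges weakly. By Lemma 3.1, the mapping $(x,\xi)\mapsto\Psi(\cdot\,;x,\xi)$ is therefore continuous from $\mathcal T$ into the unit ball of $C(\mathcal F)$ with its weak topology. Its image is weakly compact. By Krein's theorem, so is the closed absolutely convex hull $W$ of this image. Let $X\subset C(\mathcal F)$ be given by Lemma 2.1.

For $x,y\in G$, let $I(y,x)\in C(\mathcal F)$ be the right side of (3.5), as a function of $F\in\mathcal F$, for the geodesic from $y$ to $x$. It is the integral of a weakly continuous $W$-valued function, so $I(y,x)\in d(x,y)W$.

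Put $\Phi(x)=I(a,x)$. By (3.5), $\Phi(x)(F)=w_F(x)-w_F(a)$ for $F\in\mathcal F_0$. Hence $\Phi(x)-\Phi(y)=I(y,x)$ on $\mathcal F_0$, and by density on $\mathcal F$. Since $W\subset B_X$, we obtain (i). The norm of $X$ dominates the supremum norm and $w_F(z)=0$, so evaluation at $F$ gives (ii). □

The next lemma is the main step. The point $p$ in it is the Riemannian centre of mass of $\mu$ (cf. Karcher [11]), moved towards $a$ by an amount which measures how far $\mu$ is from lying on a great circle through that centre.

**Lemma 3.3.** *For every finitely supported probability measure $\mu$ on $G$ there is $p\in G$ with the following property: each $z\in G$ is the first member of some $F\in\mathcal F_0$ with $\int w_F\,d\mu\ge d(p,z)$.*

*Proof.* **Step 1: the point $p$.** Apply Brouwer's theorem to the continuous self-mapping

$$b\longmapsto\frac{\int R(\langle y,b/|b|\rangle)\,y\,d\mu(y)}{\int R(\langle y,b/|b|\rangle)\,d\mu(y)}$$

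of the convex hull of the support of $\mu$, a set which does not contain $0$. Normalizing a fixed point gives $q\in G$ with

$$\int R(\langle y,q\rangle)\langle y,u\rangle\,d\mu(y)=0\qquad\text{for all }u\perp q. \tag{3.6}$$

Choose a unit vector $e\perp q$ which minimizes

$$D=\int\kappa(y)^2\,d\mu(y),\qquad\kappa(y)=\operatorname{dist}(y,\operatorname{span}\{q,e\}).$$

The minimum exists because the problem is to maximize a nonnegative quadratic form of finite rank. We have $0\le D\le1$. Put

$$\beta=\frac D{100},\qquad p=\frac{q+\beta a}{|q+\beta a|}\in G.$$

Now fix $z\in G$, and let $\delta=d(q,z)$ and $\tau=\cos\delta$. Choose $F=(z,v_1,v_2)\in\mathcal F_0$ such that $q=\tau z+(\sin\delta)v_1$ and $e\in\operatorname{span}\{z,v_1,v_2\}$. With $\varepsilon=10^{-4}z_0$ as before, we show that

$$\int w_F\,d\mu\ \ge\ \delta+\Big(\frac\tau{12}-34\varepsilon\Big)D\ \ge\ d(p,z). \tag{3.7}$$

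**Step 2: the first inequality.** Let $u=(\sin\delta)z-\tau v_1$, a unit vector orthogonal to $q$. For $y\in G$, write $\theta=d(y,z)$, $t=\cos\theta$, $s=\sin\theta$, $h=h(\theta)$, $\kappa=\kappa(y)$, and

$$m=s-\langle y,v_1\rangle\ge0,\qquad\rho^2=s^2-\langle y,v_1\rangle^2\le2sm,\qquad\ell=\delta-R(\langle y,q\rangle)\langle y,u\rangle .$$

Lemma 2.2 says that

$$\theta-\ell\ge\max\{(\tau+t)/3,\ 1-3s\}\,m. \tag{3.8}$$

We claim that

$$w_F(y)\ge\ell+\frac{\tau\rho^2}{12}-34\varepsilon\kappa^2. \tag{3.9}$$

In the first two cases below we take $v=v_1$ in (3.3), which gives $w_F(y)\ge\theta-hm$.

*Case 1: $s\le1/10$.* Since $t\ge1-s$, we have $h=(t+s/\varepsilon)^{-1}\le(1+10s)^{-1}\le1-5s$. By (3.8), $w_F(y)-\ell\ge2sm\ge\rho^2$.

*Case 2: $s>1/10$ and $\tau+t\ge60\varepsilon$.* Here $h\le10\varepsilon\le(\tau+t)/6$. By (3.8), $w_F(y)-\ell\ge(\tau+t)m/6\ge\tau\rho^2/12$.

*Case 3: $\tau+t<60\varepsilon$.* Here $s>0.99$ and $\sin\delta>0.99$. Decompose

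$$y=tz+sv+y',\qquad v\in\operatorname{span}\{v_1,v_2\},\quad y'\perp z,v_1,v_2 .$$

Then $s^2|v|^2+|y'|^2=s^2$, so $v\in V_F$. Also $|y'|\le\kappa$, because $q$ and $e$ lie in the span of $F$. Since $h\le\varepsilon/s$,

$$h\,(s-\langle y,v\rangle)=h|y'|^2/s\le2\varepsilon\kappa^2 .$$

It remains to estimate $\nu=|v-v_1|_*$. First,

$$\nu\le2,\qquad \nu^2\le|v-v_1|^2\le2-2\langle v,v_1\rangle=2m/s\le3m.$$

Next, (3.1) gives

$$s|v|_*\le|y|_*+t+\kappa\le2t/z_0+\kappa,\qquad(\sin\delta)|v_1|_*\le|q|_*+\tau\le2\tau/z_0 .$$

Hence $\nu\le3(\tau+t)/z_0+2\kappa$, so that $\nu\le6(\tau+t)/z_0$ or $\nu\le4\kappa$. In the first event,

$$\varepsilon\nu^3\le18\cdot10^{-4}(\tau+t)m\le(\tau+t)m/6.$$

In the second, $\varepsilon\nu^3\le32\varepsilon\kappa^2$. Using this $v$ in (3.3), together with (3.8), we obtain in both events

$$w_F(y)-\ell\ge\frac{(\tau+t)m}{6}-34\varepsilon\kappa^2\ge\frac{\tau\rho^2}{12}-34\varepsilon\kappa^2 .$$

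This proves (3.9). By (3.6), $\int\ell\,d\mu=\delta$. The number $\rho$ is the distance from $y$ to $\operatorname{span}\{z,v_1\}=\operatorname{span}\{q,u\}$, so $\int\rho^2d\mu\ge D$ by the choice of $e$. Integrating (3.9) gives the first inequality of (3.7).

**Step 3: the second inequality.** Note that $1\le|q+\beta a|\le1+\beta$. Thus $\sin d(p,q)\le\beta$, and $d(p,q)\le2\beta=D/50$. If $\tau\ge1/2$, then $\tau/12-34\varepsilon\ge1/50$, and the triangle inequality finishes the proof.

Let $\tau<1/2$. We have

$$\langle p,z\rangle\ge\frac{\tau+\beta\langle a,z\rangle}{1+\beta}\ge\tau-\beta\tau+\frac\beta2\langle a,z\rangle .$$

The derivative of $\arccos$ is at most $-1$ everywhere, and at least $-2$ on $[0,1/2]$. Since $\langle a,z\rangle\ge\frac34z_0$, it follows that

$$d(p,z)\le\delta+2\beta\tau-\frac\beta2\langle a,z\rangle\le\delta+\Big(\frac\tau{50}-37\varepsilon\Big)D .$$

This proves (3.7). □

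**Theorem 3.4.** *There are a separable reflexive Banach space $X$, a nonempty bounded closed convex set $K\subset X$, and a fundamentally nonexpansive mapping $T:K\to K$ without fixed points. Moreover, $T(K)$ is coproximinal in $K$, it is isometric to a complete CAT(1) space of diameter $\pi/2$, and $T$ maps it isometrically onto itself.*

*Proof.* Take $X$ and $\Phi$ from Lemma 3.2. Replacing $X$ by the closed linear span of $\Phi(G)$, we may assume that it is separable. Let $K$ be the closed convex hull of $\Phi(G)$, so that $\operatorname{diam}K\le\pi/2$. We claim that for each $y\in K$ there is $p(y)\in G$ with

$$d(p(y),z)\le\|y-\Phi(z)\|\qquad\text{for all }z\in G. \tag{3.10}$$

For $y$ in the convex hull of $\Phi(G)$, this follows from Lemmas 3.3 and 3.2(ii). For general $y\in K$, take such points $y^i\to y$. Passing to a subsequence, we may assume that $p(y^i)\rightharpoonup\bar p\in\mathcal C$, where $|\bar p|\le1$. Then

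$$\langle\bar p,z\rangle\ge\cos\|y-\Phi(z)\|\qquad\text{for all } z\in G.$$

Put $p(y)=\bar p/|\bar p|$ if $\bar p\ne0$, and $p(y)=a$ otherwise. All these vectors are nonnegative, so $\langle p(y),z\rangle\ge\langle\bar p,z\rangle$, and (3.10) follows.

Taking $y=\Phi(x)$ and $z=x$ in (3.10) shows that $p(\Phi(x))=x$. Then (3.10) and Lemma 3.2(i) show that $\Phi$ is an isometry, and that $\Phi(p(y))$ is a best coapproximation to $y$ from $\Phi(G)$. Define

$$Ty=\Phi(Sp(y))\qquad(y\in K).$$

Then $T\Phi=\Phi S$ and $T(K)=\Phi(G)$. For $u=\Phi(z)$ and $y\in K$,

$$\|Tu-Ty\|=d(Sz,Sp(y))=d(z,p(y))\le\|u-y\|,$$

which is (1.1). A fixed point of $T$ would have the form $\Phi(z)$ with $Sz=z$, and there is no such $z\in G$. □

## 4. FIXED POINTS IN SUPERREFLEXIVE SPACES

The arguments of [2] rest on the asymptotic regularity of the Mann iteration. In a general normed space this fails.

**Example 4.1.** Let $\Delta$ be the set of probability vectors in $\ell_1(\mathbb Z)$, with the metric $\rho(x,z)=\frac12\|x-z\|_1$. The unit vectors satisfy $\rho(e_n,z)=1-z_n$. The formula $(Az)_n=\sum_{j\ge1}2^{-j}z_{n-j}$ defines a nonexpansive mapping $A:\Delta\to\Delta$.

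Norm the countably supported finite signed measures on $\Delta$ by

$$\|\nu\|=\sup\Big\{\int f\,d\nu:\ |f|\le1,\ f\text{ is 1-Lipschitz}\Big\},$$

and let $K$ be the convex set of probability measures among them. Write $[z]$ for the point mass at $z$ and $\bar\mu\in\Delta$ for the mean of $\mu$. Then $\operatorname{diam}K=1$ and $\|\mu-[z]\|=\int\rho(x,z)\,d\mu(x)$.

For $n\in\mathbb Z$, let $\mu_n=\sum_{j\ge1}2^{-j}[e_{n-j}]$. Define $T\mu_n=[e_n]$, and $T\mu=[A\bar\mu]$ for all other $\mu\in K$. The range of $T$ consists of point masses, and

$$\|T\mu_n-T[z]\|=1-(Az)_n=\|\mu_n-[z]\|.$$

For the other measures, $\|T\mu-T[z]\|\le\rho(\bar\mu,z)\le\|\mu-[z]\|$. So $T$ is fundamentally nonexpansive. Nevertheless, for every $n$,

$$\mu_{n+1}=\tfrac12(\mu_n+T\mu_n)\qquad\text{and}\qquad\|\mu_n-T\mu_n\|=\operatorname{diam}K .$$

The remedy is to separate the averaging steps by many applications of $T$, so that two averaged points never have to be compared. Estimating the result by a random walk is an idea of Baillon and Bruck [12] and Cominetti et al. [13].

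**Theorem 4.2.** *Let $K$ be a nonempty convex subset of a normed space with $L=\operatorname{diam}K<\infty$, and let $T:K\to K$ be fundamentally nonexpansive. Given $N\ge1$ and $y_0\in K$, put*

$$y_{n+1}=\tfrac12\big(T^{N+1}y_n+T^{N+2}y_n\big)\quad(0\le n<N),\qquad w=Ty_N .$$

*Then*

(i) *$\|w-Tw\|\le2L/\sqrt{\pi N}$;*

(ii) *$\|w-g\|\le\|y_0-g\|+(N+1)^2\|g-Tg\|$ for every $g\in T(K)$.*

*In particular, $\inf_{x\in K}\|x-Tx\|=0$.*

*Proof.* Put $a_n(j)=\|y_n-T^jy_n\|$. Let $1\le j\le N$, and let $i,l$ range over $\{N+1,N+2\}$. Since $i-j\ge1$, each cancellation of $T$ below involves a point of $T(K)$ and is justified by (1.1):

$$\begin{aligned}a_{n+1}(j)&\le\tfrac12\sum_i\|T^iy_n-T^jy_{n+1}\|\le\tfrac12\sum_i\|T^{i-j}y_n-y_{n+1}\|\\&\le\tfrac14\sum_{i,l}\|T^{i-j}y_n-T^ly_n\|\le\tfrac14a_n(j-1)+\tfrac12a_n(j)+\tfrac14a_n(j+1).\end{aligned}$$

Let $Z_n$ be a sum of $n$ independent random variables taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The numbers $b_n(j)=\mathbb E\operatorname{sgn}(j+Z_n)$ satisfy the same recursion with equality. Also $b_n(0)=0=a_n(0)$, and $b_0(j)=1$ for $j\ge1$. By induction, $a_n(j)\le Lb_n(j)$ for $0\le j\le N+1-n$. Therefore

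$$\|w-Tw\|\le a_N(1)\le L\,\mathbb P(Z_N\in\{0,1\})\le2L\binom{2N}{N}4^{-N}\le\frac{2L}{\sqrt{\pi N}} .$$

For $g\in T(K)$ and $x\in K$, (1.1) gives $\|Tx-g\|\le\|x-g\|+\|g-Tg\|$. Hence $\|y_{n+1}-g\|\le\|y_n-g\|+(N+2)\|g-Tg\|$. Since $N(N+2)+1=(N+1)^2$, we obtain (ii). □

The next proof adapts the lemma of Goebel [14] and Karlovitz [15], and Maurey's idea [16] of placing an approximate fixed point between two others. Theorem 4.2 takes the place of the resolvents used for nonexpansive mappings, as in [5, 6].

**Theorem 4.3.** *Let $X$ be a Banach space of Szlenk index at most $\omega$, and let $K\subset X$ be nonempty, weakly compact and convex. Then every fundamentally nonexpansive mapping $T:K\to K$ has a fixed point. In particular, this holds for every nonempty bounded closed convex subset of a superreflexive space.*

*Proof.* Suppose that $T$ has no fixed point. By Zorn's lemma, we may assume that $K$ has no proper nonempty closed convex invariant subset. Call a sequence $(x_n)$ in $T(K)$ *admissible* if $\|x_n-Tx_n\|\to0$. Such sequences exist by Theorem 4.2.

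For an admissible sequence, the function $y\mapsto\limsup_n\|x_n-y\|$ is convex and continuous. By (1.1), its sublevel sets in $K$ are invariant. By minimality it is a constant $r(x_n)$ on $K$, and this constant is positive because $K$ is not a singleton. If $x_n\rightharpoonup x$ and $(y_k)$ is also admissible, then

$$r(y_k)=\limsup_k\|y_k-x\|\le\limsup_k\limsup_n\|y_k-x_n\|=r(x_n).$$

Every admissible sequence has a weakly convergent subsequence, and passing to a subsequence does not increase $r$. So $r$ has the same value for all admissible sequences. Rescaling the norm and applying this to subsequences, we get

$$\lim_n\|x_n-y\|=1\qquad\text{for every admissible }(x_n)\text{ and every }y\in K. \tag{4.1}$$

Fix a weakly convergent admissible sequence $(f_n)$. After a translation, $f_n\rightharpoonup0\in K$. Put

$$A_\delta=\{g\in T(K):\ \|g-Tg\|\le\delta\},\qquad B_j=s_{1/2}^j(B_{X^*}).$$

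We prove the following statement by induction on $j$.

$(*_j)$ *For each $\eta\in(0,1)$ there is $\delta>0$ such that every $g\in A_\delta$ satisfies $\varphi(g)\ge1-\eta$ for some $\varphi\in B_j$.*

Statement $(*_0)$ follows from (4.1) with $y=0$. Assume $(*_j)$, and let $\eta\in(0,1)$. Put $t=\eta/2$ and $\eta'=t/10$, and let $\delta'$ correspond to $\eta'$ in $(*_j)$. Choose $N$ with $2\operatorname{diam}K/\sqrt{\pi N}\le\delta'$, and put $\delta=\eta'/(2(N+1)^2)$.

Let $g\in A_\delta$. Theorem 4.2, started at $(1-t)g+tf_n$, produces $w_n\in A_{\delta'}$. By (4.1) and Theorem 4.2(ii), for all large $n$,

$$\|w_n-g\|\le t+\eta',\qquad\|w_n-f_n\|\le1-t+\eta' .$$

Choose $\varphi_n\in B_j$ with $\varphi_n(w_n)\ge1-\eta'$, and pass to a subnet converging weak\* to some $\varphi\in B_j$. Then $\varphi(g)\ge1-t-2\eta'\ge1-\eta$.

Along the subnet, $\varphi(f_n)\to0$ and $(\varphi_n-\varphi)(g)\to0$. Consequently,

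$$(\varphi_n-\varphi)(w_n-g)\ge(1-\eta')-(1-t+\eta')-o(1)=t-2\eta'-o(1).$$

Thus $\liminf\|\varphi_n-\varphi\|\ge(t-2\eta')/(t+\eta')=8/11>1/2$. So $\varphi\in B_{j+1}$, which proves $(*_{j+1})$.

Each $A_\delta$ is nonempty, and hence so is each $B_j$. This contradicts the hypothesis on $X$. □

**Corollary 4.4.** *Let $M$ be a nonempty bounded subset of a Banach space $X$, and suppose that $M$ is coproximinal in its closed convex hull. If $X$ is superreflexive, then every nonexpansive mapping $U:M\to M$ has a fixed point. If $X$ is only reflexive, this can fail even for a surjective isometry $U$.*

*Proof.* Let $P$ select a best coapproximation for each point of the closed convex hull of $M$. Then $P$ is the identity on $M$, so $UP$ satisfies (1.1). Theorem 4.3 gives a fixed point of $UP$, which lies in $M$ and is fixed by $U$. The second assertion follows from the proof of Theorem 3.4, with $M=\Phi(G)$. □
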